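# Divide-and-Conquer Quantization of Long Products: A Sharp Lower Bound and Error Propagation under Repeated Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines how many atoms divide-and-conquer quantization needs for a product of $k$ i.i.d. positive, non-constant factors with a finite moment of order greater than one. Errors are Wasserstein-1 distances relative to the mean. If the split function is bounded by a constant multiple of the mean, any fixed error below one requires $2^n$ atoms with $n\ge(\pi\sigma-o(1))\sqrt{k/\log k}$, where $\sigma^2$ is the variance of the logarithm of a size-biased factor. The mean-split attains this bound, with a Gaussian error profile at the threshold. An unrestricted quantizer needs only $O(\sqrt k)$ atoms. When the mean-split compresses to $N=2^n$ atoms after every multiplication, the error first exceeds any given level in $(0,2)$ after $(2+o(1))n^2\log n/(\pi\sigma)^2$ factors. A variant that separates the split points from the atoms remains accurate for order $N^{2/3}$ factors.

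## 1 Introduction

A computer that calculates with probability distributions must store each intermediate result in bounded space. Every operation is therefore followed by a compression, and a representation is useful only as long as the compression errors stay small. Products are a basic test, since compounded returns, gains along a signal chain and likelihood ratios are all built by multiplying many independent factors.

Bilgin, Hallqvist Elias, Selby and Stanley-Marbell [1] proposed a family of divide-and-conquer representations for such calculations. A *split function*, for instance the mean, cuts the distribution in two. After $n$ rounds of cutting, the same function places one atom in each piece. They prove Wasserstein-1 bounds which for many fixed distributions have the optimal order $2^{-n}$. In their experiments the mean-split is the most accurate of three methods under repeated addition and multiplication. They ask whether there is a best split function, and they point to the difficulty of proving anything that distinguishes representations under arithmetic.

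The mean-split is also the binary martingale of Dubins [2] and Simons [3]. Zhang and Luo [4] found its worst-case mean-square rate on a bounded interval. Upper bounds on propagated errors are known for recursive quantization of Euler schemes [5], and for the mean-split in computational graphs with globally Lipschitz nodes [6]. For products, the closest work is by Feng, Liu and Liu [7]. They approximate a product of likelihood ratios with polynomially many atoms, in a total-variation type metric, by merging to barycenters on a prescribed grid. We know of no earlier lower bound for the algorithm of [1] under multiplication.

### 1.1 Contributions

The article shows that products which are easy to quantize require super-polynomially many atoms under divide-and-conquer. The bound covers every split function that is at most a constant times the mean. This includes all three examples of [1], and every split function in the sense of [1] that commutes with changes of scale. Within this class the mean needs the least depth on long products, to leading order and with the exact constant.

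The article then locates the point at which the multiply-and-compress procedure of [1] breaks down under the mean-split. The number of factors it can handle is only polylogarithmic in the representation size. The obstruction comes from using one function both to split and to place atoms, and Theorem 5.1 gives a polynomial guarantee once these roles are separated.

### 1.2 Theoretical main results

Throughout, $\mu$ is a probability measure on $(0,\infty)$, not a Dirac measure, with

$$\int x\,d\mu=1,\qquad \int x^{1+\delta}\,d\mu<\infty\quad\text{for some }\delta>0. \tag{1}$$

The first condition is a normalization, so errors are relative to the mean. Write $\star$ for multiplicative convolution and $\Phi$ for the standard normal CDF. Set

$$m=\int x\log x\,d\mu>0,\qquad \sigma^2=\int x(\log x)^2\,d\mu-m^2>0,$$

$$n_k(t)=\pi\sigma\sqrt{\frac{k}{\log k}}+2\sigma t\,\frac{\sqrt k}{\log k},$$

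and let $t(k,n)$ be the solution of $n_k(t)=n$.

Let $T^f(\rho,n)$ be the output of the algorithm at depth $n$ with split function $f$ (Definition 3.2). We omit $f$ when it is the mean. For $K\ge1$, call $f$ *$K$-bounded* if $f(\rho)\le K\bar\rho$ for every law $\rho$ on $[0,\infty)$ with finite mean $\bar\rho$.

The first result concerns a single quantization of the exact law of the product.

**Theorem 1.1.** *Assume (1) and fix $K$. As $k\to\infty$, uniformly in $n\ge0$ and in $K$-bounded $f$,*

$$W_1\big(\mu^{\star k},T^f(\mu^{\star k},n)\big)\ge\Phi(-t(k,n))-o(1).$$

*For the mean-split, again uniformly in $n$,*

$$W_1\big(\mu^{\star k},T(\mu^{\star k},n)\big)=2\Phi(-t(k,n))+o(1).$$

For scale, $\delta_0$ has error $1$, and no two laws on $[0,\infty)$ with mean one are more than $2$ apart.

The procedure of [1, Section 5.2] compresses after each multiplication:

$$\nu_1=T^f(\mu,n),\qquad \nu_i=T^f(\nu_{i-1}\star\nu_1,n),\quad i\ge2. \tag{2}$$

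Define its *horizon* by $H^f_\epsilon(n)=\inf\{k:W_1(\mu^{\star k},\nu_k)>\epsilon\}$.

**Theorem 1.2.** *Assume (1) and let $f$ be the mean. If $k\to\infty$ and $t(k,n)\to t\in(-\infty,\infty]$, then*

$$W_1(\mu^{\star k},\nu_k)\to2\Phi(-t)\qquad\text{and}\qquad\max_{i\le k}W_1(\mu^{\star i},\nu_i)\to2\Phi(-t).$$

*Consequently, for every $\epsilon\in(0,2)$,*

$$H_\epsilon(n)\sim\frac{2}{\pi^2\sigma^2}\,n^2\log n,\qquad n\to\infty.$$

A slightly weaker bound holds however the input to the last compression was computed.

**Theorem 1.3.** *Assume (1). There is $C_0=C_0(\mu)$ such that for every $K$-bounded $f$, every $M\ge1$, every law $\rho$ on $[0,\infty)$ with $\bar\rho\le M$, and all $k\ge1$, $n\ge0$,*

$$W_1\big(\mu^{\star k},T^f(\rho,n)\big)\ge1-C_0(n+1)\frac{1+\log(KM\sqrt k)}{\sqrt k}.$$

*In particular, $H^f_\epsilon(n)=O(n^2\log^2n)$ for every $\epsilon\in(0,1)$.*

The idea of the proofs is as follows. The mean of the product is carried by values $e^{km-z}$ with $|z|=O(\sqrt k)$. The algorithm approaches these values along the rightmost branch of its tree. For the mean-split and $0\le z\le\sqrt k\log^2k$, one step of that branch decreases $z$ by about $\frac12\log k+z^2/(2\sigma^2k)$. The number of steps is therefore about

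$$\int_0^\infty\frac{dz}{\frac12\log k+z^2/(2\sigma^2k)}=\pi\sigma\sqrt{\frac k{\log k}}.$$

This is the passage-time integral familiar from intermittency [8]. In Theorem 1.2 the tree depends on all earlier compression errors. We control this dependence by comparing (2) with a random walk that is reflected, or killed, at a barrier.

### 1.3 Outline of the article

Section 2 rewrites the Wasserstein distance on a logarithmic scale. Section 3 recalls the algorithm and proves Theorem 1.3. Section 4 counts split points and proves Theorem 1.1. Section 5 proves Theorem 1.2 and gives the modified algorithm and examples. Section 6 discusses what remains open.

## 2 Notation, definitions and prerequisites

Logarithms are natural, $x_+=\max(x,0)$, and $\mathbb E[X;A]=\mathbb E[X\mathbf 1_A]$. Constants $c,C>0$ may depend on $\mu$ and on parameters declared fixed. We write $\mathcal P$ for the set of laws on $(0,\infty)$ with mean one. The variable $\mathcal E$ is unit exponential and independent of everything else.

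### 2.1 The Wasserstein distance on the logarithmic scale

For a law $\rho$ on $[0,\infty)$ with finite mean, let $h_\rho(y)=e^y\rho(e^y,\infty)$, so that $\int h_\rho=\bar\rho$. Since $W_1$ is the $L^1$ distance between CDFs, we have $W_1(\rho,\nu)=\int|h_\rho-h_\nu|$. In particular,

$$W_1(\rho,\nu)\ge\int(h_\rho-h_\nu)_+,\qquad\text{and}\qquad W_1(\rho,\nu)=2\int(h_\rho-h_\nu)_+\ \text{ if }\bar\rho=\bar\nu. \tag{3}$$

For $\rho\in\mathcal P$, define a probability measure $\rho^*$ on $\mathbb R$ by $\int\phi\,d\rho^*=\int x\phi(\log x)\,d\rho$. This operation turns $\star$ into ordinary convolution. If $Z\sim\rho^*$, then

$$h_\rho(y)=\mathbb E[e^{y-Z};Z>y],$$

which is the density of $Z-\mathcal E$. The corresponding CDF is $G_\rho(y)=\int\min(x,e^y)\,d\rho(x)$.

The densities of $z-\mathcal E$ and $z'-\mathcal E$ are at $L^1$ distance $2(1-e^{-|z-z'|})$. Hence, for $\rho,\nu\in\mathcal P$, any coupling of $Z\sim\rho^*$ and $Z'\sim\nu^*$ gives

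$$W_1(\rho,\nu)\le2\,\mathbb E\big[1\wedge|Z-Z'|\big]. \tag{4}$$

Suppose that $\nu$ is obtained from $\rho\in\mathcal P$ by merging each cell of a partition to its mean. Let $g(y)$ be the logarithm of the mean of the cell containing $e^y$. Merging preserves the first moment of each cell, so $g(Z)\sim\nu^*$. We call $g$ the *rounding map*.

### 2.2 The size-biased random walk

Let $Y_1,Y_2,\dots$ be i.i.d. with law $\mu^*$, and let $S_i=\sum_{j\le i}(Y_j-m)$. Then $km+S_k\sim(\mu^{\star k})^*$. By (1), the function

$$\psi(\lambda)=\log\mathbb Ee^{-\lambda S_1}=\lambda m+\log\int x^{1-\lambda}\,d\mu$$

is finite on $[-\delta,1]$. It is nonnegative, and $\psi(\lambda)=\sigma^2\lambda^2/2+O(|\lambda|^3)$ near zero.

We use the Berry–Esseen theorem [9, Section XVI.5]. For $k$ i.i.d. centered variables with variance $\tau^2$ and third absolute moment $\beta$, it states that the CDF of their normalized sum is uniformly within $3\beta/(\tau^3\sqrt k)$ of $\Phi$. Thus $S_k$ lies in any unit interval with probability $O(k^{-1/2})$. It follows that, for some $C_0\ge1$ and every fixed $s$,

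$$h_{\mu^{\star k}}\le\frac{C_0}{\sqrt k},\qquad \int_{km+s\sigma\sqrt k}^\infty h_{\mu^{\star k}}\to\Phi(-s). \tag{5}$$

**Remark 2.1.** On the logarithmic scale, divide the interval $|y-km|\le\sigma\sqrt{k/\epsilon}$ into cells of length at most $\epsilon$, and add two unbounded cells. By (4) and Chebyshev's inequality, merging these cells approximates $\mu^{\star k}$ within $4\epsilon$. So $O(\sqrt k)$ atoms suffice for any fixed accuracy.

## 3 The quantization algorithm and its rightmost branch

**Definition 3.1.** A *split function* assigns to every law $\rho$ on $[0,\infty)$ with finite mean a real number $f(\rho)\in[\inf\operatorname{supp}\rho,\sup\operatorname{supp}\rho]$.

Unlike [1], we impose no continuity.

**Remark 3.1.** The mean and the geometric mean are $1$-bounded, and the median is $2$-bounded. More generally, suppose that $f$ commutes with dilations and is continuous at $\delta_0$, either weakly or in $W_1$. Since $W_1(\rho,\delta_0)=\bar\rho$, there is $K\ge1$ such that $\bar\rho\le1/K$ implies $f(\rho)\le1$. By scaling, $f$ is $K$-bounded.

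**Definition 3.2** ([1]). The only cell of depth $0$ is $[0,\infty)$. A cell $I$ with conditional law $\rho_I$ has children $I\cap[0,f(\rho_I)]$ and $I\cap(f(\rho_I),\infty)$, and null children are discarded. The output is

$$T^f(\rho,n)=\sum_{I\text{ of depth }n}\rho(I)\,\delta_{f(\rho_I)}.$$

As in [1], we follow the rightmost split points. Set $\omega_0=f(\rho)$ and

$$p_j=\rho(\omega_j,\infty),\qquad\omega_{j+1}=f\big(\rho_{(\omega_j,\infty)}\big),\qquad y_j=\log\omega_j,$$

with $\omega_{j+1}=\omega_j$ if $p_j=0$. Put $\omega_{-1}=0$ and $p_{-1}=1$. For a $K$-bounded split function,

$$\omega_jp_{j-1}\le K\bar\rho,\qquad j\ge0. \tag{6}$$

The next lemma says that everything between two consecutive rightmost split points captures only a small share of the product, however many atoms are spent there.

**Lemma 3.1.** *Let $f$ be $K$-bounded, $M\ge1$, $\bar\rho\le M$ and $\nu=T^f(\rho,n)$. For $b\in[-\infty,\infty)$, let $r$ be the number of $j\in\{0,\dots,n\}$ with $y_j>b$. Then*

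$$\int(h_{\mu^{\star k}}-h_\nu)_+\ge\int_b^\infty h_{\mu^{\star k}}-C_0\,r\,\frac{1+\log(KM\sqrt k)}{\sqrt k}.$$

*Proof.* Every atom lies in the closure of its cell, and no atom exceeds $\omega_n$. Hence $h_\nu(y)=0$ for $y\ge y_n$. If $\omega_{j-1}\le e^y<\omega_j$ with $0\le j\le n$, then (6) gives

$$h_\nu(y)\le e^yp_{j-1}\le KMe^{y-y_j}.$$

Together with (5), this yields

$$\int_b^\infty\min(h_{\mu^{\star k}},h_\nu)\le r\int_0^\infty\min\Big(\frac{C_0}{\sqrt k},KMe^{-u}\Big)du.$$

Splitting the last integral at $u=\log(KM\sqrt k)$ proves the claim. ∎

*Proof of Theorem 1.3.* The inequality is Lemma 3.1 with $b=-\infty$, combined with (3).

For the horizon, take $k=\lceil Cn^2\log^2n\rceil$. If $\nu_1$ and $\nu_{k-1}$ both have error at most $\epsilon$, their means are at most $2$. The inequality then applies with $M=4$. It shows that $\nu_k$ has error greater than $\epsilon$ when $C$ and $n$ are large. ∎

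The same argument applies to every bracketing of the product: at this value of $k$, either the result or one of its two operands has error greater than $\epsilon$.

## 4 Analysis of the algorithm

In the asymptotic statements below, $k$ is large and

$$\ell=\log k,\qquad R=\ell^7.$$

### 4.1 Preliminary results

The first three lemmas concern the mean-split. For $X\sim\rho$, let $X^{(n)}$ be the conditional mean of $X$ given its cell of depth $n$, so that $X^{(n)}\sim T(\rho,n)$. The following bound is [1, Theorem 4.2 and Remark 4.3]. We include a short proof that allows atoms.

**Lemma 4.1.** *If $a\le X\le b$, then $\mathbb E|X^{(n)}-X|\le(b-a)2^{-n-1}$.*

*Proof.* Intersect all cells with $[a,b]$. For a cell $I$ with endpoints $a',b'$ and mean $x_I$, put

$$U=\mathbb E[X-a';X\in I],\quad V=\mathbb E[b'-X;X\in I],\quad d=\tfrac12\mathbb E[|X-x_I|;X\in I].$$

If the left child has conditional probability $\lambda$, then the pairs $(U,V)$ of the children are $(\lambda U-d,d)$ and $(d,(1-\lambda)V-d)$.

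Suppose $d>0$, and let $\tau=d(U+V)/(UV)$. Then

$$1-\tau=\frac{\lambda U-d}{U}+\frac{(1-\lambda)V-d}{V}\ge0.$$

Hence $2d\le\sqrt{UV}$, and by Cauchy–Schwarz

$$\sqrt{d(\lambda U-d)}+\sqrt{d((1-\lambda)V-d)}\le\sqrt{\tau(1-\tau)UV}\le\tfrac12\sqrt{UV}.$$

Both conclusions are trivial when $d=0$. So the sum of $\sqrt{UV}$ over a level bounds the error and shrinks by at least a factor two at each level. At the root it is at most $(b-a)/2$. ∎

For $\rho\in\mathcal P$, let $a_j=\mathbb E(X-\omega_j)_+$. When $p_j>0$ we have $\omega_{j+1}=\omega_j+a_j/p_j$, which is Newton's method for the function $x\mapsto\mathbb E(X-x)_+$. Since $a_j\ge a_{j+1}+p_{j+1}(\omega_{j+1}-\omega_j)$, we obtain an inequality used by Radzik [10] for that method:

$$\frac{a_{j+1}}{a_j}+\frac{p_{j+1}}{p_j}\le1,\qquad\text{and hence}\qquad a_jp_j\le4^{-j-1}. \tag{7}$$

**Lemma 4.2.** *For $\rho\in\mathcal P$ and $0\le J<n$,*

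$$\mathbb E[|X^{(n)}-X|;X\le\omega_J]\le2^{J+1-n},\qquad\mathbb E[|X^{(n)}-X|;X>\omega_J]\le2a_J.$$

*For $\rho=\mu$, we have $\mathbb E|X^{(n)}-X|\le Ce^{-cn}$.*

*Proof.* The cell $(\omega_{j-1},\omega_j]$ has depth $j+1$. By (6), its mass times its length is at most one. Lemma 4.1 bounds its contribution by $2^{j-n}$, and summing over $j\le J$ gives the first inequality.

On $\{X>\omega_J\}$ we have $|X^{(n)}-X|\le(X^{(n)}-\omega_J)+(X-\omega_J)$, which gives the second.

For $\rho=\mu$, Hölder's inequality gives $a_J\le Cp_J^{q}$ with $q=\delta/(1+\delta)$. Thus $a_J^{1+q}\le C4^{-qJ}$ by (7). Take $J=\lfloor n/2\rfloor$. ∎

Additive bounds are too weak in the far left tail of $\rho^*$. There we use the fact that compression nearly preserves fractional moments in a relative sense.

**Lemma 4.3.** *Let $\rho\in\mathcal P$, $0<\eta\le1/3$, $\theta=1-\eta$ and $n\ge3$. Put $v=\mathbb EX^\theta$, $v_j=\mathbb E(X^{(j)})^\theta$ and $\gamma=e^{-\eta\lfloor n/3\rfloor}$. Then*

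$$v\le v_n\le v\,(1+4\gamma v^{-\gamma}).$$

*Proof.* By Jensen's inequality, $1=v_0\ge v_1\ge\dots\ge v$. Let $J=\lfloor n/3\rfloor$. We first show that

$$v_1\le v_0^{\theta}(2v)^\eta,\qquad v_{2J}-v\le2\gamma v_0. \tag{8}$$

The first split is at $1$, so

$$\mathbb E\sqrt{X^{(1)}}\le\sqrt{\mathbb E[X;X\le1]}+\sqrt{\mathbb P(X>1)}\le\sqrt{2\,\mathbb E\min(X,1)}\le\sqrt{2v}.$$

Hölder's inequality between the exponents $1/2$ and $1$ now gives the first part of (8).

For the second part, Jensen's inequality and (7) bound the contribution of $\{X>\omega_{J-1}\}$ to $v_{2J}-v$ by

$$p_{J-1}(\omega_J^\theta-\omega_{J-1}^\theta)\le a_{J-1}^\theta p_{J-1}^\eta\le(a_{J-1}p_{J-1})^\eta\le4^{-\eta J}.$$

By Lemma 4.2, the complement contributes at most

$$\mathbb E[|X^{(2J)}-X|;X\le\omega_{J-1}]^\theta\le2^{-\theta J}\le4^{-\eta J}.$$

Since $4^{-\eta J}\le\gamma$, this proves (8).

Both inequalities in (8) are invariant under dilation, so they hold for the conditional law of every cell. Sum the first over the cells of depth $j$ and apply Hölder's inequality. This gives $v_{j+1}\le v_j^\theta(2v)^\eta$, and hence

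$$v_J\le(2v)^{1-\theta^J}\le2v^{1-\gamma}.$$

Summing the second over the cells of depth $J$ gives $v_{3J}-v\le2\gamma v_J$. Finally, $v_n\le v_{3J}$. ∎

The last preliminary result concerns only the random walk. Fix $s\in\mathbb R$, let $k_0=\lfloor(1-\ell^{-1/4})k\rfloor$, and define

$$(b_i,\kappa_i)=\begin{cases}(\ell^{1/8}\sigma\sqrt k,\ k_0),&1\le i\le k_0,\\ (s\sigma\sqrt k,\ k),&k_0<i\le k.\end{cases}$$

With $b_0=0$, the survival event and the reflected walk are

$$B=\{S_i\le b_i-1\text{ for }1\le i\le k\},\qquad\underline S_i=\min_{0\le j<i}(b_j+S_i-S_j).$$

**Lemma 4.4.** *Fix $s'<s$. There are constants $A\ge1$ and $c>0$ such that the following hold for large $k$.*

*(a) $\mathbb P(B^c)\le\Phi(-s)+o(1)$.*

*(b) For $1\le i\le k$ and $0\le z\le3\sqrt k\,\ell^4$,*

$$\mathbb P(\underline S_i-1-\mathcal E\le-z)\le Ae^{-z^2/(2\sigma^2\kappa_i)}.$$

*(c) For $-s'\sigma\sqrt k\le z\le\sqrt k\,\ell^2$,*

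$$\mathbb E\big[e^{-(S_k+z)};\{S_k+z>1\}\cap B\big]\ge ck^{-1/2}e^{-z^2/(2\sigma^2k)}.$$

*Proof.* (a) By Kolmogorov's inequality, a crossing up to time $k_0$ has probability $o(1)$, and $\max_{k_0<i\le k}|S_i-S_k|/\sqrt k\to0$ in probability. The central limit theorem gives the claim.

(b) Let $\lambda=z/(\sigma^2\kappa_i)$, so that $k\lambda^3=o(1)$. Doob's inequality for the reversed increments gives, for real $x$ and $u\le i$,

$$\mathbb P\Big(\min_{0\le r\le u}(S_i-S_{i-r})\le-x\Big)\le e^{-\lambda x+u\psi(\lambda)}.$$

We apply this conditionally on $\mathcal E$, noting that $\mathbb Ee^{\lambda(1+\mathcal E)}\le2$.

The indices $j\le k_0$ in the definition of $\underline S_i$ have $b_j\ge0$. They contribute at most

$$2e^{-\lambda z+\kappa_i\psi(\lambda)}=2e^{-z^2/(2\sigma^2\kappa_i)+o(1)}.$$

Indices $j>k_0$ occur only when $\kappa_i=k$, and they satisfy $i-j\le k/2$. With $\zeta=z/(\sigma\sqrt k)$, they contribute at most

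$$2e^{-\zeta^2-s\zeta+\zeta^2/4+o(1)}\le2e^{-\zeta^2/2+s^2+o(1)}.$$

(c) We use Cramér's exponential tilting. Choose $\lambda$ near zero with $k\psi'(\lambda)=z$. Then

$$\lambda z-k\psi(\lambda)=\frac{z^2}{2\sigma^2k}+o(1).$$

Under $d\mathbb P_\lambda=e^{-\lambda S_k-k\psi(\lambda)}d\mathbb P$, the walk $\tilde S_i=S_i+iz/k$ has centered i.i.d. increments. Their variance is $\sigma^2+o(1)$ and their third absolute moment is bounded, uniformly in $z$. By Berry–Esseen there is a constant $D$ such that $E=\{1<\tilde S_k\le D\}$ satisfies $\mathbb P_\lambda(E)\ge k^{-1/2}$.

On $B^c$ we have $\tilde S_i>b_i-1+iz/k$ for some $i$. Since $z\ge-s'\sigma\sqrt k$ and $k_0/k\to1$, the event $E\setminus B$ implies one of

$$\max_{i\le k/2}\tilde S_i\ge\frac{b_1}2,\qquad\max_{k/2<i\le k}(\tilde S_i-\tilde S_k)\ge\frac{b_1}2,\qquad\max_{k_0<i\le k}(\tilde S_i-\tilde S_k)\ge\frac{s-s'}2\sigma\sqrt k.$$

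Each of these has $\mathbb P_\lambda$-probability $o(1)$ by Kolmogorov's inequality. Each is also independent of a block of at least $k/3$ increments. Conditionally on the increments outside that block, $E$ has probability $O(k^{-1/2})$ by Berry–Esseen. Hence $\mathbb P_\lambda(E\setminus B)=o(k^{-1/2})$.

Undoing the tilt gives

$$\mathbb P(E\cap B)\ge\tfrac12k^{-1/2}e^{-\lambda z+k\psi(\lambda)-|\lambda|D}.$$

The integrand in (c) is at least $e^{-D}$ on $E$, which completes the proof. ∎

### 4.2 Counting the split points

If $k/2\le\kappa\le k$, $|s|\le\ell^{1/8}$ and $L=\ell/2+O(\log\ell)$, then

$$\int_{-s\sigma\sqrt k}^{\infty}\frac{dz}{L+z_+^2/(2\sigma^2\kappa)}=\pi\sigma\sqrt{\frac\kappa\ell}+2\sigma s\frac{\sqrt k}\ell+o\Big(\frac{\sqrt k}\ell\Big). \tag{9}$$

Indeed, the integral over $(0,\infty)$ equals $\pi\sigma\sqrt{\kappa/(2L)}$, and between $0$ and $-s\sigma\sqrt k$ the denominator is $\ell/2+O(\ell^{1/4})$. The range $z\ge\sqrt k\,\ell^2$ contributes $O(\sqrt k/\ell^2)$ and may be omitted.

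We first show that a lower bound on $h_\rho$ slows down every $K$-bounded split function.

**Lemma 4.5.** *Fix $s$, $c>0$ and $K$. Let $f$ be $K$-bounded, and suppose that $\rho\in\mathcal P$ satisfies*

$$h_\rho(km-z)\ge ck^{-1/2}e^{-z^2/(2\sigma^2k)}\qquad\text{for }-s\sigma\sqrt k\le z\le\sqrt k\,\ell^2.$$

*Then $y_J>km+s\sigma\sqrt k$ implies $J\ge n_k(s)-o(\sqrt k/\ell)$, uniformly in $f$ and $\rho$.*

*Proof.* We may take $J$ to be the first such index. Let $F(z)=\ell/2+C+z_+^2/(2\sigma^2k)$, with $C$ chosen so that $K/h_\rho(km-z)\le e^{F(z)}$ on the given range.

Put $z_j=\min(km-y_j,\sqrt k\,\ell^2)$. Since $\omega_0\le K$ and $m>0$, we have $z_0=\sqrt k\,\ell^2$. For $j<J$, the point $y=km-z_j$ is at least $y_j$. Therefore (6) gives

$$\omega_{j+1}\le\frac K{p_j}\le\frac{Ke^y}{h_\rho(y)},$$

and so $z_{j+1}\ge z_j-F(z_j)$.

On $(-\infty,z_0]$ the function $F$ has Lipschitz constant $O(\ell^2/\sqrt k)$. Hence

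$$\int_{z_{j+1}}^{z_j}\frac{dz}{F(z)}\le1+O(\ell^2/\sqrt k).$$

Sum over $j<J$ and use (9). ∎

The converse for the mean-split needs only a tail bound and a moment bound. This matters because compression may destroy pointwise upper bounds on $h_\rho$. From now on,

$$\eta=\ell^3/\sqrt k,\qquad\theta=1-\eta,\qquad v(\rho)=\int x^\theta\,d\rho.$$

**Lemma 4.6.** *Fix $A\ge1$. Let $k/2\le\kappa\le k$, $1\le i\le\kappa$ and $|s|\le\ell^{1/8}$. Suppose that $\rho\in\mathcal P$ satisfies*

$$v(\rho)\le2v(\mu)^i, \tag{10}$$

$$G_\rho(im-z)\le Ae^{-z^2/(2\sigma^2\kappa)}+e^{-R/2}\qquad\text{for }0\le z\le3\sqrt k\,\ell^4. \tag{11}$$

*For the mean-split, let $J\ge0$ be the first index with $y_J\ge im+s\sigma\sqrt k$ or $a_J\le e^{-R}$. Then, uniformly in $\rho,i,\kappa,s$,*

$$J\le\pi\sigma\sqrt{\frac\kappa\ell}+2\sigma s\frac{\sqrt k}\ell+o\Big(\frac{\sqrt k}\ell\Big).$$

*Proof.* For $j<J$ we have $p_j>0$ and $e^{-R}/p_j\le\omega_{j+1}\le1/p_j$. Together with (7), this shows that $J$ is finite. For $0\le j<J$ put $z_j=im+\log p_j$. This sequence is nonincreasing, and

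$$im-z_j-R\le y_{j+1}\le im-z_j. \tag{12}$$

In particular, $z_j\ge-s\sigma\sqrt k-R$ for $j\le J-2$.

We first treat the initial steps. Markov's inequality gives $p_{j+1}\le v(\rho)e^{-\theta y_{j+1}}$. By (10), (12) and $k\psi(\eta)=O(\ell^6)$, for $j\le J-2$,

$$z_{j+1}\le\theta z_j+R+\log2+k\psi(\eta)\le\theta z_j+2R.$$

As $z_0\le km$, it follows that $z_j\le3R/\eta=3\sqrt k\,\ell^4$ once $j\ge\ell/\eta=\sqrt k/\ell^2$.

For the remaining steps we use an averaging argument. Write $G_j=G_\rho(y_j)=1-a_j$. For $j\le J-2$, inequality (7) gives

$$\frac{p_{j+1}}{p_j}\le d_j\,(G_{j+1}+e^{-R}),\qquad d_j:=\frac{G_{j+1}-G_j}{a_j(G_{j+1}+e^{-R})}.$$

Since $a_j+G_{j+1}\ge1$,

$$d_j\le\frac{a_j-a_{j+1}}{a_j}+\frac{G_{j+1}-G_j}{G_{j+1}+e^{-R}}\le\log\frac{a_j}{a_{j+1}}+\log\frac{G_{j+1}+e^{-R}}{G_j+e^{-R}}.$$

The sum telescopes to at most $3R$. So $d_j\le R^2/\sqrt k$ for all but at most $3\sqrt k/R$ indices.

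Consider any other index $j$ with $\sqrt k/\ell^2\le j\le J-3$. By (12), $G_{j+1}\le G_\rho(im-z_j)$. Using (11), or the bound $G_\rho\le1$ when $z_j<0$, we obtain $z_j-z_{j+1}\ge F(z_j)$, where

$$F(z)=L+\min\Big\{\frac{z_+^2}{2\sigma^2\kappa},\frac R2\Big\},\qquad L=\frac\ell2-\log\big((A+2)R^2\big).$$

As $F$ is nondecreasing, each such index has $\int_{z_{j+1}}^{z_j}dz/F\ge1$. Consequently

$$J\le3+\frac{\sqrt k}{\ell^2}+\frac{3\sqrt k}R+\int_{-s\sigma\sqrt k-R}^{3\sqrt k\ell^4}\frac{dz}{F(z)}.$$

Finally, $1/F(z)\le(L+z_+^2/(2\sigma^2\kappa))^{-1}+2/R$, and (9) completes the proof. ∎

Let $Z\sim\rho^*$, and let $g$ be the rounding map of the mean-split at depth $n$. We say that $\rho$ is *resolved up to $\beta$* if, outside an event of probability at most $k^{-2}e^{-R/2}$,

$$g(Z)\ge\min(Z,\beta)-k^{-2},\qquad\text{and}\qquad|g(Z)-Z|\le k^{-2}\ \text{ if }Z\le\beta. \tag{13}$$

**Corollary 4.1.** *If the index in Lemma 4.6 satisfies $J\le n-2R$, then $\rho$ is resolved up to $\beta=im+s\sigma\sqrt k$.*

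*Proof.* By Lemma 4.2,

$$\mathbb E\big[|e^{g(Z)-Z}-1|;Z\le y_J\big]=\mathbb E[|X^{(n)}-X|;X\le\omega_J]\le e^{-R}.$$

If $a_J\le e^{-R}$, the same expectation without the restriction is at most $3e^{-R}$. Otherwise $y_J\ge\beta$, and (13) holds on $\{Z>y_J\}$ because $g(Z)\ge y_J$ there.

Since $|u|>k^{-2}$ implies $|e^u-1|\ge k^{-2}/2$, Markov's inequality bounds the failure probability in both cases by $6k^2e^{-R}\le k^{-2}e^{-R/2}$. ∎

### 4.3 The threshold for the exact product

*Proof of Theorem 1.1.* It suffices to consider sequences along which $t(k,n)\to t\in[-\infty,\infty]$, with $f$ allowed to vary. Let $\rho=\mu^{\star k}$.

For the lower bounds we may assume $t<\infty$. Fix a real $s'>t$. Lemma 4.4(c), with $s=s'+1$, verifies the hypothesis of Lemma 4.5 at $s'$. Thus $y_n\le km+s'\sigma\sqrt k$ for large $k$. Lemma 3.1 with $r=0$ and (5) give

$$\int(h_\rho-h_{T^f(\rho,n)})_+\ge\Phi(-s')-o(1).$$

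Let $s'\downarrow t$. Both lower bounds follow from (3), since the mean-split preserves the mean.

For the upper bound we may assume $t>-\infty$, as the error never exceeds $2$. Fix a real $s<t$ and take $i=\kappa=k$. Condition (10) is immediate. Condition (11) follows from Lemma 4.4(b), because $S_k\ge\underline S_k$. Hence $J\le n_k(s)+o(\sqrt k/\ell)\le n-2R$, and $\rho$ is resolved up to $km+s\sigma\sqrt k$. By (4),

$$W_1(\rho,T(\rho,n))\le2\,\mathbb P(S_k>s\sigma\sqrt k)+o(1)=2\Phi(-s)+o(1).$$

Let $s\uparrow t$. ∎

**Remark 4.1.** The lower bound used $K$-boundedness only through (6) for $j\le n$. For an arbitrary split function, $T^f(\rho,j)$ gives mass at least $p_{j-1}$ to $\omega_j$. When $\bar\rho=1$, this implies

$$\omega_jp_{j-1}\le1+W_1(\rho,T^f(\rho,j)).$$

The first bound of Theorem 1.1 therefore holds for *every* split function whose errors on $\mu^{\star k}$ at depths $0,\dots,n$ are bounded by a constant independent of $k$ and $n$.

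## 5 Repeated multiplication and compression

### 5.1 The horizon of the mean-split

*Proof of Theorem 1.2.* Fix real numbers $s'<s<t$, and let $b_i$, $\kappa_i$ and $B$ be as in Lemma 4.4. For large $k$ we have $n\ge\sigma\sqrt{k/\ell}$.

Write $\rho_1=\mu$ and $\rho_i=\nu_{i-1}\star\nu_1$, so that $\nu_i=T(\rho_i,n)$. All these measures lie in $\mathcal P$. Let $g_i$ be the rounding map of $\rho_i$, and define

$$Z_1=Y_1,\qquad Z_{i+1}=g_i(Z_i)+g_1(Y_{i+1}).$$

By Section 2.1, $Z_i\sim\rho_i^*$ and $g_i(Z_i)\sim\nu_i^*$. The last part of Lemma 4.2 and Markov's inequality give

$$\mathbb P\big(|g_1(Y_i)-Y_i|>k^{-2}\big)\le Ck^2e^{-cn}\le k^{-2}e^{-R/2}. \tag{14}$$

*Step 1: condition (10) holds for every $\rho_i$ with $i\le k$.* The functional $v$ is multiplicative under $\star$ and does not decrease under compression. So $v(\rho_i)\ge v(\mu)^i\ge e^{-\eta mk}$.

In Lemma 4.3 we have $\gamma\le e^{-c\ell^{5/2}}\le k^{-3}$. That lemma therefore gives $v(\nu_i)\le(1+k^{-2})v(\rho_i)$. By induction,

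$$v(\rho_i)\le(1+k^{-2})^{2i}v(\mu)^i\le2v(\mu)^i.$$

*Step 2: every $\rho_i$ with $i\le k$ is resolved up to $im+b_i$.* Suppose this holds for all $j<i$. By (13) and (14), outside an event of probability at most $e^{-R/2}$, we have for all $1\le j<i$

$$Z_{j+1}-(j+1)m\ge\min(Z_j-jm,\,b_j)+S_{j+1}-S_j-2k^{-2}.$$

The reflected walk satisfies $\underline S_1=S_1$ and $\underline S_{j+1}=\min(\underline S_j,b_j)+S_{j+1}-S_j$. Hence $Z_i-im\ge\underline S_i-1$ outside the same event.

Since $G_{\rho_i}$ is the CDF of $Z_i-\mathcal E$, Lemma 4.4(b) gives (11) with $\kappa=\kappa_i$. The constant $A$ does not depend on $i$. Now apply Lemma 4.6 with $b_i/(\sigma\sqrt k)$ in place of its parameter $s$. For $i>k_0$ it gives $J\le n_k(s)+o(\sqrt k/\ell)$. For $i\le k_0$ it gives

$$J\le\pi\sigma\sqrt{k/\ell}-\tfrac{\pi\sigma}2\sqrt k\,\ell^{-3/4}+O\big(\sqrt k\,\ell^{-7/8}\big)\le n_k(s).$$

Because $s<t$, in both cases $J\le n-2R$ once $k$ is large, uniformly in $i$. Corollary 4.1 closes the induction.

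*Step 3: the upper bound.* Let $\Gamma$ be the event that, for every $i\le k$, (13) holds for $Z_i$ with $\beta=im+b_i$, and $|g_1(Y_i)-Y_i|\le k^{-2}$. Then $\mathbb P(\Gamma^c)\le e^{-R/2}$.

On $\Gamma\cap B$, induction on $i$ shows that $Z_i\le im+b_i$ and

$$|Z_i-im-S_i|\le(2i-2)k^{-2},\qquad|g_i(Z_i)-im-S_i|\le(2i-1)k^{-2}. \tag{15}$$

By (4) and Lemma 4.4(a),

$$\max_{i\le k}W_1(\mu^{\star i},\nu_i)\le2\Phi(-s)+o(1).$$

Letting $s\uparrow t$ proves the upper bound and settles the case $t=\infty$.

*Step 4: the lower bound for $t<\infty$.* By (15),

$$h_{\rho_k}(km-z)\ge e^{-1}\,\mathbb E\big[e^{-(S_k+z)};\{S_k+z>1\}\cap B\big]-e^{-R/2}.$$

On the range of Lemma 4.4(c), the lower bound given there is at least $e^{-C\ell^4}$, so the last term is negligible. Thus $\rho_k$ satisfies the hypothesis of Lemma 4.5 at $s'$.

It follows that at most $(2\sigma(t-s')+o(1))\sqrt k/\ell$ of the points $y_0,\dots,y_n$ of $\rho_k$ exceed $km+s'\sigma\sqrt k$. Lemma 3.1 with $K=M=1$, together with (3) and (5), gives

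$$W_1(\mu^{\star k},\nu_k)\ge2\Phi(-s')-2C_0\sigma(t-s')-o(1).$$

Let $s'\uparrow t$, keeping $s$ between $s'$ and $t$.

*Step 5: the horizon.* For fixed real $t$, the sequence $n_k(t)$ tends to infinity with increments tending to zero. So for large $n$ we can choose $k_t(n)$ with $|n_{k_t(n)}(t)-n|\le1$. Then $t(k_t(n),n)\to t$ and

$$k_t(n)\sim\frac{2n^2\log n}{\pi^2\sigma^2}.$$

Choose $t_1,t_2$ with $2\Phi(-t_1)<\epsilon<2\Phi(-t_2)$. Steps 3 and 4 give $k_{t_1}(n)<H_\epsilon(n)\le k_{t_2}(n)$ for large $n$. ∎

### 5.2 Separating the split points from the atoms

By Remark 4.1, a split point that also serves as an atom cannot advance quickly without creating a large error. We now give the two roles to different statistics.

For $\rho\in\mathcal P$ with quantile function $Q$, choose $0=u_0<\dots<u_N=1$ with $\int_{u_{r-1}}^{u_r}Q=1/N$. Let $x_r$ be the average of $Q$ over $(u_{r-1},u_r)$, and set

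$$\mathcal C(\rho,N)=\sum_{r=1}^N(u_r-u_{r-1})\,\delta_{x_r}.$$

For $N=2^n$ this is again a divide-and-conquer algorithm. It splits at the size-biased median, dividing an atom if necessary, and it places atoms at means. As in [7], narrow cells are merged to their barycenters, but here no grid has to be chosen in advance.

**Theorem 5.1.** *Assume (1), and define $\nu_k$ by (2) with $\mathcal C(\cdot,N)$ in place of $T^f(\cdot,n)$. For all $k,N\ge1$,*

$$W_1(\mu^{\star k},\nu_k)\le(4\sigma^2+20)\,kN^{-2/3}.$$

*Proof.* Let $U$ have density $Q$ on $(0,1)$. Put $Z=\log Q(U)$, and put $\hat Z=\log x_r$ when $U\in(u_{r-1},u_r)$. This couples $\rho^*$ with $\mathcal C(\rho,N)^*$.

Each index $r$ has probability $1/N$. Given $r$, both variables lie in an interval $I_r$, and these intervals have disjoint interiors. At most two of them meet a given closed bounded interval $I$ without lying inside it. Hence

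$$\mathbb E[1\wedge|\hat Z-Z|;Z\in I]\le\frac{|I|+2}N. \tag{16}$$

Use the conditional law of $\hat Z$ given $Z$ as a random rounding, with fresh randomness each time. Round $Y_i$ to $\hat Y_i$ and set $\hat Z_1=\hat Y_1$. For $i\ge2$, round $Z_i=\hat Z_{i-1}+\hat Y_i$ to $\hat Z_i$. Then $\hat Z_i\sim\nu_i^*$. With $w=N^{1/3}$, define

$$D=\sum_{i=1}^k\big(1\wedge|\hat Y_i-Y_i|\big)+\sum_{i=2}^k\big(1\wedge|\hat Z_i-Z_i|\big)\mathbf 1\{|Z_i-im|\le w+1\}.$$

By (16) and Chebyshev's inequality, $\mathbb ED\le k\sigma^2/w^2+k(4w+6)/N$.

Suppose that $D<1$ and $\max_{i\le k}|S_i|\le w$. By induction every indicator equals one, and $|\hat Z_k-km-S_k|\le D$. Kolmogorov's inequality therefore gives

$$\mathbb E\big[1\wedge|\hat Z_k-km-S_k|\big]\le\mathbb ED+\frac{k\sigma^2}{w^2}\le(2\sigma^2+10)\,kN^{-2/3}.$$

Apply (4). ∎

### 5.3 Examples

Theorem 1.2 gives explicit horizons for three of the test distributions in [1].

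**Example 5.1.** For the unit Exponential distribution, the size-biased law is Gamma with shape $2$. Thus $\sigma^2=\pi^2/6-1$ and

$$H_\epsilon(n)\sim\frac{12}{\pi^2(\pi^2-6)}\,n^2\log n.$$

**Example 5.2.** For the Pareto distribution with index $\alpha>1$, rescaled to mean one, $\mu^*$ is a shifted exponential law of rate $\alpha-1$. Thus

$$H_\epsilon(n)\sim\frac{2(\alpha-1)^2}{\pi^2}\,n^2\log n.$$

**Example 5.3.** For symmetric factors with no atom at zero, every mean-split compression makes its first cut at zero. The computation is then the symmetrization of the computation for $|X|$ at depth $n-1$, and symmetrization preserves $W_1$. For a standard Gaussian, the size-biased law of $|X|$ is Rayleigh, so $\sigma^2=\pi^2/24$. Measuring errors relative to $(\mathbb E|X|)^k$, we obtain

$$H_\epsilon(n)\sim\frac{48}{\pi^4}\,n^2\log n.$$

## 6 Discussion and summary

For a single quantization of a long product satisfying (1), the preference for the mean in [1] is justified: no $K$-bounded split function lowers the required depth to leading order. That depth nevertheless corresponds to $\exp(\Theta(\sqrt{k/\log k}))$ atoms, where $O(\sqrt k)$ would do. This is consistent with the rates of [1], in which the distribution is fixed while $n$ grows.

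Theorems 1.1 and 1.2 are asymptotic, and the error terms in their proofs decay only logarithmically. They should not be read as numerical predictions for a representation size such as $64$. The inequalities of Theorems 1.3 and 5.1 hold at every size.

### 6.1 Open questions

Theorem 1.2 describes the error of (2) up to and throughout the transition window. Lemma 3.1 and (3) show that the mean-split error also tends to $2$ when $n\to\infty$ and $k/(n\log n)^2\to\infty$. We have not determined it in between.

**Question 1.** For the mean-split, does $W_1(\mu^{\star k},\nu_k)\to2$ whenever $t(k,n)\to-\infty$?

For other split functions, a factor $\log n$ separates Theorem 1.3 from the horizon of the mean.

**Question 2.** Can a $K$-bounded split function, used in (2), have a horizon of larger order than $n^2\log n$ for some $\epsilon\in(0,1)$?
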